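\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bin}{bin}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}
\setlist[enumerate]{label=(\roman*)}

\title{Decomposition Branching with Lattice Rounding\\ is Triply Exponential in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halbig, Oertel, and Weninger made Decomposition Branching exact and finite by rounding its strict inequalities to the lattice given by $\Delta$-regularity.
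We determine how large its branch-and-bound tree can become.
Fix the number of blocks and of linking constraints, both at least two.
For instances of size $s$ with bounded blocks, and with minimal $\Delta$, the worst case is $2^{2^{2^{\Theta(s)}}}$ nodes.
The lower bound needs only one binary variable and holds for every lattice that contains the vertices of the mixed-integer hull.
Making the child nodes disjoint saves exactly one exponential, and rounding to fractions of bounded denominator saves exactly one more.
No rounding that keeps these vertices saves the third, even with free choice of the branching points.
We also show that the tree is exponential in $\Delta$ on every instance that has a unique LP optimum, a positive integrality gap, and room to move in two linking constraints per block.
We make these conditions explicit for lot-sizing and facility location.
\end{abstract}

{\noindent\textbf{Keywords:} Mixed-integer programming $\cdot$ Decomposition $\cdot$ Branch-and-bound $\cdot$ Lattices $\cdot$ Lower bounds}

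\section{Introduction}

Let a mixed-integer linear problem
\begin{equation}\label{eq:MIP}
\min_{x,y}\left\{c^\top x+d^\top y \mid Ax+By\ge g,\ x\in\R_+^n,\ y\in\Z_+^\ell\right\}
\end{equation}
with integral data be given, whose constraint matrix consists of $k$ diagonal blocks and $m$ linking rows.
\emph{Decomposition Branching} (DB), due to Y{\i}ld{\i}z, Boland, and Savelsbergh~\cite{YBS}, branches on the following alternative:
a block contributes strictly less to some linking row than it does in the current LP solution, or it costs at least the optimal value of a block subproblem.
Shifting the strict inequalities by a tolerance $\varepsilon$ can remove all optimal solutions.
Halbig, Oertel, and Weninger~\cite{HOW} resolved this difficulty.
Suppose that $A$ is \emph{$\Delta$-regular}~\cite{AK}, that is, the inverse of every non-singular square submatrix has entries in $\frac1\Delta\Z$.
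Then all vertices of the mixed-integer hull lie in $\frac1\Delta\Z^{n+\ell}$, and the branching inequalities can be rounded to this lattice.
The resulting algorithm, $\Delta$DB, is exact and finite on bounded problems.
However, it reaches the time limit on 50 of the 180 small instances in~\cite{HOW}, and we know of no published bound on its tree size.

We determine the worst-case tree size of $\Delta$DB and how much of it a better rounding can save.
Table~\ref{tab:main} shows the result.
The algorithm of~\cite{HOW} belongs to the upper left entry.
The lower bounds in the left column use one binary variable, so ordinary branch-and-bound solves these instances with three nodes.
Those in the right column hold even if the branching points need not be LP solutions.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
the rounding keeps & overlapping children & disjoint children\\
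\midrule
a lattice containing all vertices & $2^{2^{2^{\Theta(s)}}}$ & $2^{2^{\Theta(s)}}$\\
all vertices & $2^{2^{\Theta(s)}}$ & $2^{\Theta(s)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case tree size of DB with the best rounding of each kind, for instances of size $s$ with bounded blocks and fixed $k,m\ge2$ (Theorem~\ref{thm:main}).}
\label{tab:main}
\end{table}

Large trees are not confined to constructed instances.
Suppose that the LP optimum is unique, the integrality gap is positive, and some LP solution lowers two linking contributions in each block with integer variables.
Then $\Delta$DB needs $2^{\Omega(\Delta)}$ nodes and the tolerance version needs $2^{\Omega(1/\varepsilon)}$, with explicit constants that depend on the instance.
For comparison, the example given in~\cite[Section~4.1]{HOW} against the tolerance version takes order $1/\varepsilon$ iterations.
Two linking rows are necessary here: for $m=1$ the tree grows at most like $\Delta^k$.

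The classical lower bounds for branch-and-bound~\cite{Jer,DT,DDM} concern disjunctions on the integer variables.
They are at most singly exponential for mixed-binary problems and do not apply to DB.
That overlapping branches repeat work is known for analytic tableaux~\cite{DAg} and for box splitting in multicriteria optimization~\cite{DK}.

Section~\ref{sec:rules} specifies the branching and rounding rules, and Section~\ref{sec:upper} proves upper bounds.
Section~\ref{sec:inst} treats individual instances, including the two models tested in~\cite{HOW}.
The worst-case constructions follow in Section~\ref{sec:worst}.

\section{Branching and Rounding Rules}\label{sec:rules}

We write $[k]\coloneqq\{1,\dots,k\}$, $w=(x,y)$, and $f(w)=c^\top x+d^\top y$.
Let $X$ and $P$ be the feasible sets of~\eqref{eq:MIP} and of its LP relaxation, with optimal values $z^*$ and $z^{\LP}$.
Let $V$ be the set of vertices of $\conv(X)$.

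The rows and sign constraints of block $q\in[k]$ define a polyhedron $P_q$ in the variables $(x_q,y_q)$ of this block.
Let $f_q$ be the part of the objective that belongs to block $q$.
Its part of the $j$th linking row is the \emph{activity} $p_{qj}$.
With $p_q=(p_{q1},\dots,p_{qm})$ the linking rows read $\sum_q p_q(w)\ge g^{\mathrm{row}}$.

\begin{assumption}\label{ass:basic}
Throughout, $X$ is nonempty, every $P_q$ is bounded, and all computations are exact.
\end{assumption}

For $\gamma\in\R^m$ the \emph{branching subproblem} of block $q$ has the value
\[
\varphi_q(\gamma)\coloneqq\min\{f_q \mid (x_q,y_q)\in P_q,\ y_q\text{ integral},\ p_q\ge\gamma\}\in\R\cup\{\infty\}.
\]
Every point of $X$ satisfies
\begin{equation}\label{eq:disj}
p_{q1}<\gamma_1\ \vee\ \dots\ \vee\ p_{qm}<\gamma_m\ \vee\ f_q\ge\varphi_q(\gamma).
\end{equation}
This disjunction creates $m$ \emph{strict children} and one \emph{objective child}.
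It is the rule stated in~\cite[(15)]{HOW}, and we call it the \emph{overlapping form}.
The \emph{disjoint form} turns it into a partition in the usual way.
There the $j$th strict child also receives $p_{qi}\ge\gamma_i$ for all $i<j$, and the objective child also receives $p_q\ge\gamma$.

We identify a node with the set of points of $P$ that satisfy its inequalities.
At a nonempty node, DB computes an optimal LP solution $\bar w$.
Block $q$ is \emph{violated} if $\varphi_q(p_q(\bar w))>f_q(\bar w)$.
If no block is violated, the solutions of the subproblems form a point of $X$ of value at most $f(\bar w)$, and the node is pruned.
It may also be pruned if $f(\bar w)$ is at least the value of the incumbent.
Otherwise DB branches on a violated block $q$ with $\gamma=p_q(\bar w)$.
In particular:
\begin{equation}\label{eq:noprune}
\begin{gathered}
\text{at every node with LP value less than $z^*$, DB branches}\\
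\text{on a block that contains an integer variable.}
\end{gathered}
\end{equation}
Let $T$ be the number of leaves of the final tree, empty ones included, and put $T=\infty$ if the run does not stop.
The number of nodes lies between $T$ and $2T$.
All our bounds hold for every choice of LP solutions, violated blocks, and node order.

\begin{definition}[Rounding Rule]
A \emph{rounding rule} replaces each new inequality of a child by a non-strict inequality that has the same left-hand side and implies it.
The rule may depend on the whole instance and on the current tree.
\begin{enumerate}
\item It has \emph{step at most $\varepsilon$} if it always replaces $p_{qj}<\gamma_j$ by $p_{qj}\le\gamma'$ with $\gamma'\ge\gamma_j-\varepsilon$.
\item It is \emph{$S$-safe}, for $S\subseteq X$, if no child loses a point of $S$ through the rounding.
\item It is \emph{vertex-safe} if it is $V$-safe. It is \emph{lattice-safe} if it is $(X\cap\Lambda_V)$-safe, where $\Lambda_V$ is the set of affine combinations of $V$ with integer coefficients.
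\end{enumerate}
\end{definition}

Each point of $V$ is the unique optimum for some objective, which makes vertex-safety a natural minimum requirement.
A finite run with a vertex-safe rule is exact, because an optimal vertex survives in some leaf.
Every lattice that contains $V$ contains $\Lambda_V$.
Hence both roundings of~\cite[Section~2]{HOW} are lattice-safe, and so is the rounding to any coarser lattice that still contains $V$.

For the upper bounds we use rules of a simple type.
Let $\Gamma\subseteq\mathbb{Q}$ contain $\Z$, be invariant under integer shifts, and have finitely many elements in $[0,1)$.
Write $\lceil\gamma\rceil_\Gamma$ for the least element of $\Gamma\cup\{\infty\}$ that is at least $\gamma$.
Then \emph{$\Gamma$-rounding} replaces ``$\ge\gamma$'' by ``$\ge\lceil\gamma\rceil_\Gamma$'' and ``$<\gamma$'' by ``$\le\max\{\gamma'\in\Gamma\mid\gamma'<\gamma\}$''.
Two cases are of interest.
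\begin{itemize}
\item \emph{$\Delta$-rounding} takes $\Gamma=\frac1\Delta\Z$, where $A$ is $\Delta$-regular.
It is lattice-safe and has step at most $1/\Delta$.
Together with the overlapping form it gives $\Delta$DB.
\item \emph{Farey rounding} takes all fractions with denominator at most $H$, where $H\ge1$ bounds the absolute values of the subdeterminants of $A$.
If $(x,y)\in V$, then $x$ is a vertex of $\{x\ge0\mid Ax\ge g-By\}$, so its entries have a common denominator of at most $H$.
Hence this rule is vertex-safe.
Rounding to bounded denominators by continued fractions is a classical polynomial-time technique~\cite[Chapter~5]{GLS}.
\end{itemize}
For example, for $A=(1\ 2\ \cdots\ 10)$ the minimal $\Delta$ is $2520$, while $H=10$ suffices.
The two rules turn $x_1<\frac12$ into $x_1\le\frac{1259}{2520}$ and $x_1\le\frac49$, respectively.

\section{Upper Bounds on the Tree Size}\label{sec:upper}

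For each of the $k(m+1)$ functions $f_q$ and $p_{qj}$, fix an interval with integer endpoints that contains its values on $P_q$.
We give all these intervals the same length $R\ge1$.
Each of them then contains
\[
M\coloneqq R\cdot|\Gamma\cap[0,1)|+1
\]
elements of $\Gamma$.
We have $M=R\Delta+1$ for $\Delta$-rounding and $M\le RH^2+1$ for Farey rounding.

Part~(i) of the next theorem quantifies the termination proof of~\cite{HOW}.
Part~(iii) parallels the observation in~\cite[Section~2.2]{DK} that box splitting creates no redundancy for two criteria.

\begin{theorem}[Upper Bounds]\label{thm:upper}
DB with $\Gamma$-rounding satisfies
\begin{enumerate}
\item $T\le(m+1)^{k(m+1)M}$ in the overlapping form,
\item $T\le k(m+1)^2M^{km+1}$ in the disjoint form,
\item $T\le(2M+1)^k$ in the overlapping form if $m=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Follow the path from the root to a nonempty node.
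Each step adds an upper bound on an activity, or a lower bound on a block objective, that cuts off the LP solution of the parent.
This bound is therefore strictly tighter than all earlier ones of its kind on the same function.
It lies in $\Gamma$ and in the interval of that function, and it is not the endpoint at which it would be redundant.
So each function is used at most $M-1$ times, and nonempty nodes have depth less than $k(m+1)M$.
This proves~(i).

For~(ii), define the \emph{box} of a node as the set of activity vectors in $\Gamma^{km}$ that lie in the fixed intervals and satisfy the node's bounds on the activities.
If the node contains $w$, its box contains $(\lceil p_{qj}(w)\rceil_\Gamma)_{q,j}$.
In the disjoint form, distinct nodes of equal depth have disjoint boxes.
Hence there are at most $k(m+1)M\cdot M^{km}$ nonempty nodes, each with at most $m+1$ children.

For~(iii), let $C_q$ be the set of pairs $(\lceil\gamma\rceil_\Gamma,\lceil\varphi_q(\gamma)\rceil_\Gamma)$, where $\gamma$ ranges over the interval of $p_{q1}$.
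As $\varphi_q$ is nondecreasing, $C_q$ is a chain in the componentwise order.
Its coordinates take at most $M$ and $M+1$ values, so $|C_q|\le2M$.
Call $(a,b)\in C_q$ \emph{open} at a node if $a$ is at most every upper bound imposed on $p_{q1}$ and $b$ exceeds every lower bound imposed on $f_q$.
Give the node the weight $\prod_q(1+o_q)$, where $o_q$ counts the open pairs in $C_q$.

Suppose that DB branches on block $q$ at $\gamma$.
The pair $(a,b)$ belonging to $\gamma$ is open, because the block is violated.
Only pairs $(a',b')$ with $a'<a$ stay open in the strict child, and only pairs with $b'>b$ stay open in the objective child.
No element of the chain has both properties, and $(a,b)$ has neither.
So the weights of the children sum to at most the weight of the parent.
Leaves have weight at least $1$ and the root has weight at most $(2M+1)^k$.
\end{proof}

\section{Lower Bounds for Individual Instances}\label{sec:inst}

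In this section we show that the exponential dependence on $\Delta$ in Theorem~\ref{thm:upper}(i) occurs on every instance of a broad class.

\subsection{A General Bound}

\begin{assumption}\label{ass:room}
The instance has the following properties.
\begin{enumerate}
\item The LP relaxation has a unique optimal solution $w^{\LP}$.
\item The gap $z^*-z^{\LP}$ is positive.
\item There are $w^\circ\in P$, $\sigma>0$, and for each block $q$ with an integer variable a set $J_q$ of two linking rows, such that $p_{qj}(w^\circ)\le p_{qj}(w^{\LP})-2\sigma$ for all $j\in J_q$.
\end{enumerate}
\end{assumption}

By~(i), nearly optimal points are close to $w^{\LP}$.
We need a version of this fact whose constant does not depend on the number of blocks.

\begin{lemma}[Sharpness of the LP Optimum]\label{lem:sharp}
Let Assumption~\ref{ass:room}(i) hold.
Suppose that every block has at most $n_0$ variables and that all entries of $A,B,c,d$ are at most $U\ge1$ in absolute value.
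Put $\nu\coloneqq(m+1)n_0$ and $\kappa\coloneqq(\nu U)^\nu$.
Then
\begin{equation}\label{eq:kappa}
|p_{qj}(w)-p_{qj}(w^{\LP})|\le\kappa\,(f(w)-z^{\LP})\qquad\text{for all } w\in P,\ q\in[k],\ j\in[m].
\end{equation}
\end{lemma}
\begin{proof}
The cone of feasible directions at $w^{\LP}$ is pointed, and $f$ is positive on its nonzero elements.
Let $e$ span an extreme ray.
The constraints of the cone that are tight at $e$, read as equations, define the line $\R e$.

Suppose that $e$ has $h$ nonzero block components $e_q$.
The vectors $\sum_q\lambda_qe_q$ with $\sum_q\lambda_qp_q(e_q)=0$ form a space of dimension at least $h-m$, and they satisfy all those equations.
Thus $h\le m+1$, and $e$ has at most $\nu$ nonzero entries.
By Cramer's rule we can scale $e$ to an integer vector with entries of absolute value at most $(\nu U)^{\nu-1}$.
Then $f(e)\ge1$, so $|p_{qj}(e)|\le\kappa\le\kappa f(e)$.
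The claim follows because $w-w^{\LP}$ is a nonnegative combination of such vectors.
\end{proof}

\begin{theorem}[Exponential Growth]\label{thm:inst}
Let Assumption~\ref{ass:room} hold and let $\kappa$ be any constant satisfying~\eqref{eq:kappa}.
Put $F\coloneqq f(w^\circ)-z^{\LP}$ and $\delta\coloneqq\min\{z^*-z^{\LP},\,\sigma/\kappa\}$.
Then DB in the overlapping form, with any rounding rule of step at most $\varepsilon$, satisfies
\[
\log_2T\ \ge\ E\coloneqq\frac{\delta\sigma}{\varepsilon F}.
\]
\end{theorem}
\begin{proof}
Inequality~\eqref{eq:kappa} gives $F\ge2\sigma/\kappa\ge2\delta$.
If $\varepsilon>\sigma$, then $E<1$, and the claim holds because DB branches at the root.
So assume $\lambda\coloneqq\varepsilon/\sigma\le1$.

Call a node of depth $t$ \emph{good} if it contains $w^\circ$ and has LP value at most $z^{\LP}+t\lambda F$.
The root is good.
We show that every good node of depth $t<E$ has two good children, which yields $2^{\lceil E\rceil}$ nodes of depth $\lceil E\rceil$.

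The LP solution $\bar w$ of such a node satisfies $f(\bar w)<z^{\LP}+\delta\le z^*$.
By~\eqref{eq:noprune}, DB branches on a block $q$ with an integer variable.
For $j\in J_q$, inequality~\eqref{eq:kappa} yields
\[
p_{qj}(\bar w)\ge p_{qj}(w^{\LP})-\kappa\delta\ge p_{qj}(w^\circ)+\sigma.
\]
The point $w'\coloneqq\bar w+\lambda(w^\circ-\bar w)$ lies in the node by convexity.
Both $w'$ and $w^\circ$ satisfy $p_{qj}\le p_{qj}(\bar w)-\varepsilon$, so both lie in the rounded $j$th strict child.
Since $f(w')\le f(\bar w)+\lambda F$, this child is good.
\end{proof}

Together with Theorem~\ref{thm:upper}(i), this shows that $\Delta$DB has $T=2^{\Theta(\Delta)}$ on a fixed instance satisfying Assumption~\ref{ass:room}, as $\Delta$ ranges over the valid values.
The same growth occurs with the minimal $\Delta$ under a change of units.

\begin{remark}\label{rem:scale}
Replace $(B,g,d)$ by $(\theta B,\theta g,\theta d)$ for a positive integer $\theta$.
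This multiplies $x$, all activities, and all objective values by $\theta$.
The matrix $A$ and the constant $\kappa$ stay the same, while $\sigma,\delta,F$, and $R$ are multiplied by $\theta$.
Hence $T=2^{\Omega(\theta)}$ for every fixed step, and $T=2^{\Theta(\theta)}$ for $\Delta$DB with minimal $\Delta$.
\end{remark}

\begin{remark}
In the disjoint form, $\Delta$-rounding still gives $T=\Omega(\Delta)$ on a fixed instance satisfying Assumption~\ref{ass:room}.
To see this, perturb $w^\circ$ within $P$ and decrease $\sigma$ until every activity that is not constant on $P$ differs by at least $2\sigma$ between $w^\circ$ and $w^{\LP}$.
In the proof above, take the least $j$ with $p_{qj}(w^\circ)<p_{qj}(w^{\LP})$.
For $i<j$, either $p_{qi}$ is constant with a value in $\frac1\Delta\Z$, or it is at least $p_{qi}(\bar w)+1/\Delta$ at both $w'$ and $w^\circ$.
So the $j$th strict child is good, and the tree has depth at least $E$.
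\end{remark}

\subsection{Lot-Sizing and Facility Location}

We apply Theorem~\ref{thm:inst} to the two models tested in~\cite{HOW}, with the blocks chosen there.
In both models the $y$-variables are binary and all other variables are continuous and nonnegative.
All data, including the cost of every variable, are positive integers.

The multi-item lot-sizing problem (MISL) has $\mu$ items, $\eta$ periods, initial stocks $s^i_0=0$, and for $i\in[\mu]$ and $t\in[\eta]$ the constraints
\[
s^i_{t-1}-s^i_t+x^i_t=d^i_t,\qquad x^i_t\le c^i_ty^i_t,\qquad \sum_{i\in[\mu]}(a^ix^i_t+b^iy^i_t)\le r_t.
\]
Each item forms a block, and the $\eta$ resource constraints are the linking rows.
The activities are $p_{it}=-a^ix^i_t-b^iy^i_t$.

The capacitated facility location problem (CFL), here without single-sourcing, has $\mu$ clients, $\eta$ facilities, and for $i\in[\mu]$ and $j\in[\eta]$ the constraints
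\[
\sum_{j\in[\eta]}x^i_j=1,\qquad \sum_{i\in[\mu]}a^ix^i_j\le r_jy_j,\qquad \sum_{j\in[\eta]}r_jy_j\ge D\coloneqq\sum_{i\in[\mu]}a^i.
\]
Each client forms a block, and the $\eta$ capacity constraints are the linking rows.
The $y$-variables and the last constraint form one more block, with activities $r_jy_j$.

For both models the minimal $\Delta$ is $\lcm(a^1,\dots,a^\mu)$ by~\cite[Corollary~3.7]{HOW}.

\begin{theorem}\label{thm:models}
For every $\eta$ there is a constant $C$ such that the following holds.
Take an instance whose data are at most $U\ge\max\{\mu,2\}$ and whose LP relaxation has a unique optimal solution.
Assume one of the following.
\begin{enumerate}
\item The model is MISL and $z^*-z^{\LP}\ge\rho$ for some $\rho\in(0,1]$.
Each item $i$ has two periods $t$ in which the LP optimum satisfies $x^i_t\le c^i_t-\rho$ and leaves at least $\rho$ units of the resource unused.
\item The model is CFL with $\eta\ge3$, and $y^{\LP}$ is not integral and has at least two nonzero entries. In this case put $\rho\coloneqq1$.
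\end{enumerate}
Then $\Delta$DB with $\Delta=\lcm(a^1,\dots,a^\mu)$ satisfies
\[
\rho\,\Delta\,U^{-C}\ \le\ \log_2T\ \le\ \Delta\,U^{C}.
\]
\end{theorem}
\begin{proof}
In both models $m=\eta$ and $k\le U+1$, and we may take $R=3\eta^2U^2$.
So the upper bound follows from Theorem~\ref{thm:upper}(i).
Blocks have at most $3\eta$ variables, so Lemma~\ref{lem:sharp} provides a $\kappa\ge1$ that is polynomial in $U$.
It remains to construct $w^\circ$.

In case~(i), let $J_i$ consist of the two given periods and put $\lambda\coloneqq\rho/(2\mu U)$.
Start from $w^{\LP}$.
For each $i$ and $t\in J_i$, increase $x^i_t$ and $s^i_t,\dots,s^i_\eta$ by $\lambda$, and replace $y^i_t$ by $\min\{1,y^i_t+\lambda\}$.
The block constraints remain valid.
The consumption of item $i$ in period $t\in J_i$ grows by an amount between $\lambda$ and $2U\lambda=\rho/\mu$, so the resource constraints remain valid too.
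Thus Assumption~\ref{ass:room} holds with $\sigma=\lambda/2$ and $F\le2\mu(\eta+2)U\lambda=(\eta+2)\rho$.
We have $\delta=\sigma/\kappa$, and Theorem~\ref{thm:inst} gives
\[
\log_2T\ge\frac{\rho\,\Delta}{16(\eta+2)\mu^2U^2\kappa}.
\]

In case~(ii), the last constraint is redundant in the LP relaxation.
In the variables $a^ix^i_j$ and $r_jy_j$ the rest is a network flow problem with integral demands and capacities.
Hence all $r_jy^{\LP}_j$ are integers.
If $y^{\LP}_j$ is fractional, then $r_jy^{\LP}_j$ has distance at least $1$ from both $0$ and $r_j$.
So~\eqref{eq:kappa} gives $z^*-z^{\LP}\ge1/\kappa$.

Choose $j_0$ with $y^{\LP}_{j_0}=0$ if possible, and with fractional $y^{\LP}_{j_0}$ otherwise.
Then $r_{j_0}y^{\LP}_{j_0}\le r_{j_0}-1$, and two other facilities have $r_jy^{\LP}_j\ge1$.
Let $\hat w$ assign all clients to $j_0$, with $y_{j_0}=D/r_{j_0}$ and all other $y_j=0$.
It satisfies every LP constraint except possibly $y_{j_0}\le1$.
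Therefore $w^\circ\coloneqq(1-\frac1D)w^{\LP}+\frac1D\hat w$ lies in $P$.
Assumption~\ref{ass:room} holds with $\sigma=1/(2D)$ and $F\le f(\hat w)/D\le2U$.
Again $\delta=\sigma/\kappa$, and Theorem~\ref{thm:inst} gives $\log_2T\ge\Delta/(8D^2U\kappa)$, where $D\le U^2$.
\end{proof}

We give two examples.
The first one, like Section~\ref{sec:worst}, uses the bound~\cite{Nair}
\begin{equation}\label{eq:lcm}
\lcm(1,\dots,h)\ge2^h\qquad\text{for } h\ge7.
\end{equation}
Take MISL with two periods, $a^i=i$, $b^i=d^i_t=1$, $c^i_t=2$, and $r_t=2\mu^2+1$.
Let set-ups cost $2$ and let all other costs be $1$.
The unique LP optimum has $x^i_t=1$ and $y^i_t=\frac12$ and costs $4$ per item, whereas feasible solutions cost at least $5$ per item.
So case~(i) applies with $\rho=1$, and $T\ge2^{2^{\mu-O(\log\mu)}}$, although all data are polynomial in $\mu$.

Next, take CFL with six clients of demands $3,3,4,4,5,5$, so that $\Delta=60$.
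Let three facilities have capacities $16,16,32$ and fixed costs $16,17,35$.
Let all transport costs be equal, so that we can ignore them.
Then $z^*=33$.
Consider the nodes reached through the strict children of facilities $1$ and $2$ only.
Their LPs cover the total demand $24$ greedily in the order $1,2,3$.
If the bounds on $r_1y_1$ and $r_2y_2$ are at least $\beta\in[0,8]$, then so are the LP values of these two activities, and the LP costs at most $24\cdot\frac{35}{32}<33$.
Each branching lowers $\beta$ by at most $\frac1{60}$.
Hence $\Delta$DB creates at least $2^{480}>10^{144}$ nodes for a problem with three binary variables.

Both models admit coarser safe roundings than $\Delta$-rounding, and Theorem~\ref{thm:models} does not cover them.
Remark~\ref{rem:scale} deals with any fixed step.
The next section deals with all vertex-safe rules.

\section{Lower Bounds for the Worst Case}\label{sec:worst}

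\subsection{Two Problems and their Extensions}

The first problem is a make-or-buy decision with two blocks:
\begin{equation}\tag{MB}\label{eq:MB}
\begin{aligned}
\min\quad & y+\textstyle\sum_{j\in[m]}x'_j\\
\text{s.t.}\quad & 0\le x_j\le y,\quad y\in\{0,1\}, && j\in[m], &&\text{(block 1)}\\
& 0\le x'_j\le1, && j\in[m], &&\text{(block 2)}\\
& 2x_j+x'_j\ge1, && j\in[m]. &&\text{(linking rows)}
\end{aligned}
\end{equation}
The second is a fixed-charge covering problem with $k\ge2$ blocks:
\begin{equation}\tag{FC}\label{eq:FC}
\begin{aligned}
\min\quad & \textstyle\sum_{q\in[k]}\bigl(y_q+\sum_{j\in[m]}x_{qj}\bigr)\\
\text{s.t.}\quad & 0\le x_{qj}\le y_q,\quad y_q\in\{0,1\}, && j\in[m], &&\text{(block $q$)}\\
& \textstyle\sum_{q\in[k]}2x_{qj}\ge2k-1, && j\in[m]. &&\text{(linking rows)}
\end{aligned}
\end{equation}

To force every safe rule to take small steps, we give these problems many vertices.
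Their \emph{$N$th extension} attaches to each constraint of the form $0\le x\le y$ new continuous variables $\tau,u_0,\dots,u_{N-1},v_0,\dots,v_{N-1}$ in the same block, with
\begin{equation}\label{eq:ext}
0\le u_i\le\tau,\qquad 0\le v_i\le\tau,\qquad \tau+\sum_{i=0}^{N-1}2^iu_i=y,\qquad \sum_{i=0}^{N-1}2^iv_i=x.
\end{equation}
Whenever $0\le x\le y$, this system has the solution $\tau=y$, $v_0=x$, with all other new variables zero.
So the projections of $P$ and $X$ to the original variables do not change.

The first sum in~\eqref{eq:ext} equals $\bar u_0$ if we introduce variables $\bar u_i=u_i+2\bar u_{i+1}$ with $\bar u_N=0$, and likewise for the second sum.
Each copy of~\eqref{eq:ext} then has $O(N)$ nonzero coefficients, all in $\{\pm1,\pm2\}$.
These further variables are linear functions of the others, and we suppress them.

\begin{definition}[Dense Set]
A \emph{$K$-grid point} is a feasible point of \eqref{eq:MB} or \eqref{eq:FC} whose $y$- and $x'$-variables equal $1$ and whose $x$-variables lie in $\frac1K\Z$.
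A set $S$ of feasible points of one of these problems, or of an extension, is \emph{$K$-dense} if its projection contains every $K$-grid point.
\end{definition}

\begin{lemma}[Density]\label{lem:dense}
Let $N\ge3$ and $L\coloneqq\lcm(1,\dots,2^N)$.
In the $N$th extension of \eqref{eq:MB} or \eqref{eq:FC}, the set $V$ is $2^N$-dense and the set $X\cap\Lambda_V$ is $L$-dense.
\end{lemma}
\begin{proof}
Let $G$ be the polytope of all $(x,\tau,u,v)$ that satisfy $x\le1$ and~\eqref{eq:ext} with $y=1$.
The face of $P_1\times\dots\times P_k$ on which all $y$- and $x'$-variables equal $1$ is a product of copies of $G$.
Since $\conv(X)\subseteq P_1\times\dots\times P_k$, every vertex of this face that satisfies the linking rows belongs to $V$.

Let $\bin(a)\in\{0,1\}^N$ be the vector of binary digits of $a$.
For integers $1\le h\le2^N$ and $0\le a\le\min\{h,2^N-1\}$, the point
\[
\omega(a,h)\coloneqq\tfrac1h\bigl(a,\ 1,\ \bin(h-1),\ \bin(a)\bigr)
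\]
lies in $G$.
Each $u_i$ and $v_i$ equals $0$ or $\tau$ there.
These tight constraints and the two equations determine the point, so it is a vertex of $G$.
The vertices $\omega(a,2^N)$ and $\omega(1,1)$ realize every $x\in2^{-N}\Z\cap[0,1]$.
This proves the first claim.

For $3\le h\le2^N$, let $a$ be the largest even number below $h$.
Then $a\ge h/2$ and $a+1\le\min\{h,2^N-1\}$, and
\[
\omega(a+1,h)-\omega(a,h)=\tfrac1h\,e,\qquad\text{where } e\coloneqq(1,0,0,\bin(1)).
\]
Let $w^1\in V$ be the point of the face that has $\omega(1,1)$ in every copy.
In both problems, replacing one copy by a vertex with $x\ge\frac12$ preserves the linking rows.
Hence $\frac1he$, placed in any one copy, is a difference of two points of $V$.
The numbers $\frac13,\frac14,\dots,\frac1{2^N}$ generate the group $\frac1L\Z$.
So we stay in $\Lambda_V$ when we add to $w^1$ an integer multiple of $\frac1Le$ in each copy.
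Finally, $\omega(1,1)+(x-1)e$ lies in $G$ and has first coordinate $x$, for every $x\in[0,1]$.
This proves the second claim.
\end{proof}

In particular, the minimal $\Delta$ of an extension is a multiple of $L$ and has more than $2^N$ binary digits.
This parameter is also studied as the lcm-circuit imbalance~\cite[Corollary~3.9]{ENV}.

\subsection{The Cost of Overlapping Children}

\begin{theorem}\label{thm:MB}
Let $K$ be a positive multiple of $4$, and let $S$ be $K$-dense for \eqref{eq:MB} or one of its extensions.
Then DB in the overlapping form, with any $S$-safe rounding rule, satisfies $T\ge m^{K/4}$.
\end{theorem}
\begin{proof}
We have $z^*=1$, and only block~1 can be violated.
All branching inequalities involve only the original variables, so we argue in the projection.
Consider a node reached through strict children only, where the $j$th one was taken $t_j$ times and $t\coloneqq\sum_jt_j\le K/4$.
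Its inequalities are upper bounds on the $x_j$.
We show by induction that all such nodes are created and that their inequalities are satisfied by
\[
\beta_j\coloneqq\frac12-\frac{t_j}{K},\qquad j\in[m].
\]
This is clear for the root.

Let $t<K/4$.
The point with $y=\frac12$, $x_j=\beta_j$, and $x'_j=2t_j/K$ lies in the node and has value $\frac12+2t/K<1$.
By~\eqref{eq:noprune}, DB branches.
The LP solution satisfies $\bar x_j\ge\beta_j$ for every $j$.
Otherwise $\bar x'_j>0$, and for small $\lambda>0$ we could improve it by raising $x_j$ by $\lambda$, raising $y$ by at most $\lambda$, and lowering $x'_j$ by $2\lambda$.

Now take the $K$-grid point with $x_j=\beta_j-1/K$ and $x_i=\beta_i$ for $i\ne j$.
It lies in the $j$th strict child before rounding, and by safety also after rounding.
This completes the induction, so there are $m^{K/4}$ nodes of depth $K/4$.
\end{proof}

\begin{remark}
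The same effect occurs for pure $0/1$ problems with integer rounding, that is, $\Gamma=\Z$.
Put $Q\coloneqq2^N-1$.
Let each of $\xi_1,\xi_2$ (block~1) and $\xi'_1,\xi'_2$ (block~2) stand for a sum $\sum_{i<N}2^iv_i$ of its own binary variables.
Minimize $Qy+\xi'_1+\xi'_2$ subject to $y\in\{0,1\}$ and $\xi_j\le2Qy$ in block~1 and the linking rows $\xi_j+\xi'_j\ge Q$.
Then $z^*=Q$.
At the nodes considered above, the LP solution has $\xi_j=Q-t_j$ and $\xi'_j=t_j$.
Its value is at most $Q/2+t$, and block~2 is not violated.
Hence $T\ge2^{2^{N-1}}$ with $4N+1$ binary variables.
\end{remark}

\subsection{Arbitrary Branching Points}

Next, we give the algorithm much more freedom.

\begin{definition}[Certificate]
A \emph{certificate} is a finite tree with root $P$ in which no leaf contains a point of value less than $z^*$.
Each inner node is split by~\eqref{eq:disj}, in either form, for an arbitrary block $q$ and an arbitrary $\gamma\in\R^m$, and the children are then rounded.
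\end{definition}

By~\eqref{eq:noprune}, every finite run of DB produces a certificate.
The following proof is a fooling set argument, as used in communication complexity~\cite{KN}.

\begin{theorem}\label{thm:FC}
Let $K\ge2k$ be even, and let $S$ be $K$-dense for \eqref{eq:FC} or one of its extensions.
Then every certificate with $S$-safe rounding has at least $\binom{K/2-1}{k-1}^m$ leaves.
\end{theorem}
\begin{proof}
We represent each $K$-grid point by a point of $S$ and proceed in three steps.

First, we choose many optimal solutions.
The linking rows force $y_q=1$ for all $q$, so $z^*=k+m(k-\frac12)$.
Let $W$ be the set of $K$-grid points for which all $x_{qj}<1$ and all linking rows are tight.
These points are optimal.
In each row $j$ the numbers $K(1-x_{qj})$ are $k$ arbitrary positive integers with sum $K/2$.
Hence $|W|=\binom{K/2-1}{k-1}^m$.

Second, we send each point of $S$ to a leaf.
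At a node split with $(q,\gamma)$, the point moves to the strict child of the least $j$ with $p_{qj}<\gamma_j$.
If there is no such $j$, it moves to the objective child.
In either form it satisfies the new inequalities of that child before rounding, and by safety also after rounding.
So it lies in the leaf it reaches.
The condition for reaching a given leaf is a conjunction of inequalities, each on a single activity.

Third, suppose that distinct points $w,\hat w\in W$ reach the same leaf.
As their row sums agree, $\hat x_{qj}<x_{qj}$ for some $q$ and $j$.
Define $\tilde w$ by setting all $y$-variables to $1$ and, componentwise,
\[
\tilde x_q\coloneqq\min\{x_q,\hat x_q\},\qquad \tilde x_{q'}\coloneqq\max\{x_{q'},\hat x_{q'}\}\quad\text{for }q'\ne q.
\]
In each linking row, $\tilde x$ dominates whichever of $x$ and $\hat x$ attains the minimum in block $q$.
So $\tilde w$ is a $K$-grid point.
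Each of its activities equals that of $w$ or that of $\hat w$, so it reaches the same leaf.
Consequently, all lower bounds on $f_q$ at this leaf are at most $f_q(\tilde w)<f_q(w)$.

Now decrease $y_q$ slightly in $w$, and in an extension adjust the variables of~\eqref{eq:ext}.
This is possible because all entries of $x_q$ are less than $1$.
No activity and no other block objective changes, and the lower bounds on $f_q$ still hold.
The leaf therefore contains a point of value less than $z^*$, a contradiction.
So the points of $W$ reach distinct leaves.
\end{proof}

Without any rounding, the proof works for every even $K\ge2k$.
Thus the unrounded disjunction~\eqref{eq:disj} admits no finite certificate for~\eqref{eq:FC}, even for $k=2$ and $m=1$.

\begin{remark}
For~\eqref{eq:FC} with $\Delta$-rounding and even $\Delta$, the theorem gives $\Omega(\Delta^{(k-1)m})$ leaves when $k$ and $m$ are fixed.
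This exponent is optimal, because every instance has a certificate with $O(mM^{(k-1)m})$ leaves.
Use the disjoint form and the boxes from the proof of Theorem~\ref{thm:upper}.
Branch repeatedly on block~1, at the largest vector $\gamma$ that the current box allows for $p_1$.
The objective child has $p_1=\gamma$ and $f_1\ge\varphi_1(\gamma)$, and the other children share the remaining vectors.
After at most $M^m$ branchings, all nonempty leaves are such objective children.
Continue below them with blocks $2,\dots,k-1$.
Finally, branch on block $k$ at $g^{\mathrm{row}}-\sum_{q<k}p_q$.
The strict children are empty, and in the objective child the lower bounds on the $f_q$ sum to at least $z^*$.
\end{remark}

\subsection{Matching Bounds}

The \emph{size} of an instance is the number of its rows and columns plus the sum of $\lceil\log_2(1+|\alpha|)\rceil$ over all entries $\alpha$ of $A,B,g,c,d$.
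We can now prove Table~\ref{tab:main}.

\begin{theorem}[Worst-Case Tree Size]\label{thm:main}
Fix $k,m\ge2$.
Consider instances of size at most $s$ with $k$ blocks and $m$ linking rows that satisfy Assumption~\ref{ass:basic}.
For all sufficiently large $s$ the following hold.
\begin{enumerate}
\item There is such an instance with one binary variable on which DB in the overlapping form has $T\ge2^{2^{2^{\Omega(s)}}}$ for every lattice-safe rule and $T\ge2^{2^{\Omega(s)}}$ for every vertex-safe rule.
\item There is such an instance with $k$ binary variables on which every certificate has at least $2^{2^{\Omega(s)}}$ leaves if its rounding is lattice-safe, and at least $2^{\Omega(s)}$ leaves if it is vertex-safe.
\item On all such instances, $\Delta$-rounding with minimal $\Delta$ gives $T\le2^{2^{2^{O(s)}}}$ in the overlapping form and $T\le2^{2^{O(s)}}$ in the disjoint form.
Farey rounding with $H=2^s$ gives $T\le2^{2^{O(s)}}$ and $T\le2^{O(s)}$, respectively.
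\end{enumerate}
\end{theorem}
\begin{proof}
The $N$th extensions have size $O(N)$, so we may take $N=\Omega(s)$.
By Lemma~\ref{lem:dense}, Theorems~\ref{thm:MB} and~\ref{thm:FC} apply to vertex-safe rules with $K=2^N$ and to lattice-safe rules with $K=L$.
By~\eqref{eq:lcm} we have $L\ge2^{2^N}$.

For~(i), take the extension of~\eqref{eq:MB} and add $k-2$ blocks, each consisting of one continuous variable fixed to zero.
Then $T\ge2^{K/4}$.
For~(ii), take the extension of~\eqref{eq:FC}.
For large $N$, every certificate has at least $K/2-1$ leaves.

For~(iii), every subdeterminant of $(A\ B\ g)$ has absolute value at most $\prod_\alpha(1+|\alpha|)\le2^s$.
So $H=2^s$ is admissible, and the vertices of each $P_q$ have entries of at most $2^s$.
The coefficient vectors of $f_q$ and $p_{qj}$ have $1$-norm at most $2^s$, so we may take $R=2\cdot4^s$.
By Cramer's rule $A$ is $(H!)$-regular, and hence the minimal $\Delta$ is at most $2^{s2^s}$.
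Thus $M\le2^{2^{O(s)}}$ for $\Delta$-rounding and $M\le2^{O(s)}$ for Farey rounding.
The four bounds follow from Theorem~\ref{thm:upper}(i) and~(ii).
\end{proof}

\section{Conclusion}

For fixed $k,m\ge2$, the finiteness theorem for $\Delta$DB can be sharpened to a triply exponential bound, and no lattice containing the vertices does better.
Disjoint children and Farey rounding each remove one exponential.
Both preserve exactness, and the second does not require knowledge of $\Delta$.
The last exponential remains for every vertex-safe rounding of the disjunction~\eqref{eq:disj}.

Our results concern the branching rule as stated in~\cite{HOW}, and not a particular implementation.
They do not cover presolving, which might project out the variables of~\eqref{eq:ext}, nor cutting planes or other branching rules.
Indeed, branching on single variables solves the instances of Theorem~\ref{thm:main}(i) and~(ii) with at most $2^k$ leaves.
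This suggests combining Decomposition Branching with such branchings.
It would also be worthwhile to measure the effect of disjoint children on the test sets of~\cite{HOW}.

\end{document}
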